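# On the Price of Rao-Blackwellization for High-Confidence Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rao-Blackwellization replaces each value seen by a reversible random walk with its one-step conditional expectation, and is known never to increase the asymptotic variance. We ask whether it also lowers the number of samples needed for a fixed accuracy as the allowed failure probability tends to zero. It need not, and we determine how much it can cost on finite reversible chains. Suppose that the walk stays put with probability at least $a\ge 1/2$ at every node, and that each sample is Rao-Blackwellized independently with probability $q$. Then the worst-case factor of increase is exactly $1+q\ln(1/a)$, which is $1+\ln 2$ for full Rao-Blackwellization of the usual lazy walk. For $q=1$ and $a\to0$, the worst-case factor is $(2+o(1))\ln(1/a)$. For the simple random walk it is infinite for every $q>0$, even for indicator functions on regular graphs. The upper bounds cover ratio estimators and give tail inequalities at every sample size for a stationary walk.**

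## I. Introduction

A random walk is often the only way to collect samples from a large network, and many network interfaces reveal something about the neighbors of each node visited. Lee, Xu and Eun [1] showed how to use this information. Building on a theorem of McKeague and Wefelmeyer [2], they proved that averaging over the next step never increases the asymptotic variance of the ratio estimator of a reversible walk. They also introduced a *partial* version, in which each sample is so averaged with probability $q$, and showed that for lazy walks its variance decreases in $q$.

A smaller variance is commonly read as a smaller sample size. An accuracy requirement, however, usually has two parameters: the error should exceed $\epsilon$ with probability at most $\delta$. For fixed $\epsilon$ and small $\delta$, the sample size is governed by the exponential decay rate of the error probability. With independent samples this distinction is harmless, because conditioning reduces exponential moments as well as variances. Along a random walk, each term is conditioned on a different variable, and that argument is lost.

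Most comparisons for Markov chains concern second moments. Conditioning can increase the variance in general [3], while positive results are available for control variates [4], deterministic-sweep Gibbs samplers [5] and look-ahead estimators [6]. Decay rates have been used to compare different chains [7], [8]. Closest to our question, Meyn [9] and Kontoyiannis and Meyn [10] use control variates and screening to obtain exponential error bounds where the ordinary average may have none. To our knowledge, the possible *loss* of decay rate under Rao-Blackwellization has not been quantified.

In this paper, we call the worst-case loss the *price* of Rao-Blackwellization, and show that it is controlled by the holding probability $a$ of the walk. Without holding, the price is infinite. For $a\ge1/2$, it is exactly $1+q\ln(1/a)$, so it grows with $q$ in the very setting where the variance falls. For full Rao-Blackwellization and small $a$, we determine its leading term. None of the upper bounds involves the size, degrees or mixing time of the graph. We also obtain a sharp inequality for the Donsker–Varadhan rate function, and note a simple asymptotic safeguard.

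## II. Preliminaries

### A. Rao-Blackwellized Estimators

Let $P$ be an ergodic transition matrix on a set of $n$ nodes, reversible with respect to $\pi$, and let $X_1,X_2,\dots$ be the stationary chain. Write $\pi(g)=\sum_i\pi(i)g(i)$, $\langle g,h\rangle=\pi(gh)$ and $Pg(i)=\sum_jP(i,j)g(j)$. We call $P$ *$a$-lazy* if $P(i,i)\ge a$ for all $i$. Throughout,

$$b=1-a,\qquad L=\ln(1/a).$$

The goal is to estimate $\theta=\frac1n\sum_i f(i)$ for a real function $f$. Let $Y_1,Y_2,\dots$ be independent Bernoulli($q$) variables, independent of the chain, and let $w\propto1/\pi$ be positive weights. The estimators of [1] are

$$\hat\theta_t(q)=\frac{\hat\mu_t(wf,q)}{\hat\mu_t(w,q)},\qquad \hat\mu_t(g,q)=\frac1t\sum_{k=1}^t\big[(1-Y_k)g(X_k)+Y_kPg(X_k)\big].$$

The choice $q=0$ gives the original estimator, and $q=1$ gives full Rao-Blackwellization. If $\pi$ is uniform, then $\hat\theta_t(q)=\hat\mu_t(f,q)$.

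### B. Error Exponents

For $\epsilon>0$, define

$$J_q(\epsilon)=\liminf_{t\to\infty}-\frac1t\ln\mathbb P\big[|\hat\theta_t(q)-\theta|>\epsilon\big].$$

Let $\tau_q(\epsilon,\delta)$ be the first sample size from which the error probability stays at most $\delta$. Then $\limsup_{\delta\to0}\tau_q/\ln(1/\delta)=1/J_q$. The *price* $C(a,q)$ is the least constant $C$ such that

$$J_0(\epsilon)\le C\,J_q(\epsilon)$$

for all $n$, all $a$-lazy $P$, all $f$ and all $\epsilon$. It is infinite if there is no such constant.

We use the standard spectral description of exponential moments [11], [12]. For a real function $G$, let $\Lambda(G)$ be the logarithm of the spectral radius of $M_G=\mathrm{diag}(e^{G/2})\,P\,\mathrm{diag}(e^{G/2})$. Then $\Lambda(0)=0$, and $\Lambda(G+c)=\Lambda(G)+c$ for constants $c$. Since $M_G$ is self-adjoint and has nonnegative entries,

$$\mathbb E\exp\sum_{k=1}^tG(X_k)=\langle e^{G/2},M_G^{t-1}e^{G/2}\rangle\le\pi(e^G)\,e^{(t-1)\Lambda(G)},\tag{1}$$

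$$\Lambda(G)\le0\iff\langle\chi,P\chi\rangle\le\pi(\chi^2e^{-G})\ \text{ for all }\chi\ge0.\tag{2}$$

If $P$ is $a$-lazy with $a>0$, the diagonal of $M_G$ also gives

$$G(i)\le\Lambda(G)+L\quad\text{for all }i.\tag{3}$$

## III. The Price of Rao-Blackwellization for Graph Sampling

We state the results here. The lower bounds on the price are proved in Section V, and the upper bounds in the Appendix.

### A. Walks Without Holding

We begin with the simple random walk. On a regular graph it coincides with the Metropolis-Hastings walk, so the following applies to both standard samplers.

**Theorem 1:** Let $0<q\le1$, and let $P$ be the simple random walk.

(a) For every $\epsilon\in(0,q)$, the ratio $J_0(\epsilon)/J_q(\epsilon)$ is unbounded over regular graphs and indicator functions $f$. In particular, $C(0,q)=\infty$.

(b) Consider any connected, non-bipartite $d$-regular graph with $d\ge3$, $n>4d$ and no cycles of length three or four. There are an indicator function $f$ and an $\epsilon>0$ with $J_0(\epsilon)=\infty$ and $J_q(\epsilon)\le\ln(d/q)$. □

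Thus Rao-Blackwellization can permit errors that were impossible before. A walk that lingers in a small region counts the values just outside it at every explored step. To count them equally often, the original estimator must actually visit them, which may be much harder.

### B. Lazy Walks

A lazy walk can count any value repeatedly by staying at its node, at a cost of at most $L$ per step in the exponent. This suggests a finite price. Our main result identifies it.

**Theorem 2:** Let $1/2\le a<1$ and $0\le q\le1$. For every $a$-lazy $P$, every $f$, every $\epsilon>0$ and every $t\ge1$,

$$\mathbb P\big[|\hat\theta_t(q)-\theta|>\epsilon\big]\le\frac2a\exp\left(-\frac{t\,J_0(\epsilon)}{1+q\ln(1/a)}\right).\tag{4}$$

Moreover,

$$C(a,q)=1+q\ln(1/a),$$

and this value is approached by $a$-lazy simple random walks on regular graphs. □

### C. Small Holding Probabilities

The formula in Theorem 2 does not extend to all $a$. Nearly bipartite regions eventually double the coefficient of the logarithm.

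**Theorem 3:** For $0<a\le1/2$ and $q=1$, inequality (4) holds with $3+2\ln(1/a)$ in place of $1+q\ln(1/a)$. As $a\to0$,

$$2\ln(1/a)-2\ln\ln(1/a)-O(1)\le C(a,1)\le2\ln(1/a)+3.\qquad\square$$

These results have a form that does not mention estimators. For a distribution $\mu$, let $I(\mu)=\sup_F\{\mu(F)-\Lambda(F)\}$ be the Donsker–Varadhan rate function [11]. Its monotonicity under continuous-time evolution is studied in [13], and the closely related relative Fisher information can violate data processing [14]. The following bounds its growth in one step.

**Corollary 1:** Let $P$ be $a$-lazy. For every $\mu$,

$$I(\mu P)\le\big(1+\ln(1/a)\big)\,I(\mu)\qquad\text{if }1/2\le a<1,$$

and the constant is best possible. For $0<a\le1/2$, the inequality holds with constant $3+2\ln(1/a)$. □

## IV. Neighborhood Exploration: Implications for Practice

### A. Sample Sizes

For $a>0$, the Appendix shows that $J_0(\epsilon)$ is a positive limit. If it is finite, then $\tau_0\sim\ln(1/\delta)/J_0(\epsilon)$. For $a\ge1/2$, Theorem 2 then gives

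$$\limsup_{\delta\to0}\frac{\tau_q(\epsilon,\delta)}{\tau_0(\epsilon,\delta)}\le1+q\ln(1/a).$$

On the usual lazy walk, 70% more samples therefore suffice in this limit, and 69% may not. This compares estimators on the *same* walk. It does not say that adding laziness improves a sampler, and it does not charge for exploring neighbors.

### B. A Safeguard

The variance gain occurs on the scale $t^{-1/2}$, whereas the loss occurs on a constant scale. An elementary device, in the spirit of screening [10], separates the two. Let $\tilde\theta_t$ be the point nearest to $\hat\theta_t(1)$ in the interval $[\hat\theta_t(0)-t^{-1/3},\hat\theta_t(0)+t^{-1/3}]$.

**Proposition 1:** For any ergodic reversible $P$, the estimator $\tilde\theta_t$ satisfies the same central limit theorem as $\hat\theta_t(1)$. Its error exponent at $\epsilon$ is at least $J_0(\epsilon')$ for every $\epsilon'\in(0,\epsilon)$.

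*Proof:* Both $\hat\theta_t(0)$ and $\hat\theta_t(1)$ are within $O(t^{-1/2})$ of $\theta$ in probability, so $\mathbb P[\tilde\theta_t=\hat\theta_t(1)]\to1$. The second claim follows from $|\tilde\theta_t-\hat\theta_t(0)|\le t^{-1/3}$. □

## V. Extremal Examples

### A. From Small Chains to Regular Graphs

Let $K$ be an irreducible, reversible transition matrix with rational entries, stationary distribution $\nu$, and at least one positive diagonal entry. We realize it on a simple regular graph.

Choose $d$ so that all $dK(i,j)$ are even integers. Replace state $i$ by a class of $N\nu(i)$ nodes, with $N$ sufficiently divisible. Partition class $i$ into cliques of size $dK(i,i)+1$. For $i\ne j$ with $K(i,j)>0$, cover the two classes by disjoint complete bipartite graphs, each with $dK(j,i)$ nodes in class $i$ and $dK(i,j)$ nodes in class $j$. Reversibility makes the counts agree.

Now take one connected component. It is $d$-regular, meets every class and contains a triangle. The class of its $a$-lazy simple random walk is a stationary chain with matrix $aI+bK$. Since $w$ is constant, for functions that are constant on classes we may work directly with this small chain.

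By (1) and Markov's inequality,

$$J_0(\epsilon)\ge\epsilon-|\theta|-\max\{\Lambda(f),\Lambda(-f)\}.\tag{5}$$

We also use the continuity of the spectral radius in the matrix entries.

### B. A Small Community

For rational $\rho,\eta\in(0,1)$, take states $T,A,O$, representing a community, its outside contacts and the rest of the graph, with

$$K=\begin{pmatrix}1-\rho&\rho&0\\ \eta&0&1-\eta\\0&\eta&1-\eta\end{pmatrix}.$$

This birth–death chain is reversible. As $\eta\to0$, its stationary distribution concentrates on $O$. The matrix $aI+bK$ tends to a triangular matrix with diagonal $(1-b\rho,\,a,\,1)$. Put $\ell=-\ln(1-b\rho)$. The walk spends its first $t$ steps in $T$ with probability $\nu(T)e^{-(t-1)\ell}$.

*Lower bound in Theorem 2:* Take $f=(\ell,L,0)$. Then $\theta\to0$ and $\Lambda(\pm f)\to0$, so (5) gives $J_0(\epsilon)\ge\epsilon-o(1)$.

Given that the walk stays in $T$, the estimator $\hat\theta_t(q)$ converges in probability to

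$$\epsilon^*=\ell+qb\rho(L-\ell).$$

Hence $J_q(\epsilon)\le\ell$ for each $\epsilon<\epsilon^*$ and all small $\eta$. It follows that $C(a,q)\ge\epsilon^*/\ell$, which tends to $1+qL$ as $\rho\to0$. □

*Proof of Theorem 1(a):* Take $a=0$, $f=(0,1,0)$ and $\rho>\epsilon/q$. Staying in $T$ gives $J_q(\epsilon)\le\ell$ for small $\eta$. For each fixed $B>0$, we have $\Lambda(\pm Bf)\to0$. Applying (5) to $Bf$ with accuracy $B\epsilon$ gives $J_0(\epsilon)\ge B\epsilon-o(1)$, and $B$ is arbitrary. □

### C. A Bipartite Community

*Lower bound in Theorem 3:* Split $T$ into $T_-$ and $T_+$, with

$$K(T_-,T_+)=1,\quad K(T_+,T_-)=1-\rho,\quad K(T_+,A)=\rho,\quad K(A,T_+)=\eta,$$

and keep the other transitions. For small $a$, set $\rho=1/\lceil L\rceil$ and $B=L+\ln(\rho/2)>0$. On $(T_-,T_+,A,O)$, take $f=(-B,B,B,0)$.

As $\eta\to0$, both $M_f$ and $M_{-f}$ become block triangular. The block on $\{T_-,T_+\}$ has diagonal entries at most $ae^B=\rho/2$, and its off-diagonal entries have product $b^2(1-\rho)$. Its spectral radius is therefore at most $\rho/2+\sqrt{1-\rho}\le1$. The other blocks are $ae^{\pm B}\le1$ and $1$. Thus (5) again gives $J_0(\epsilon)\ge\epsilon-o(1)$.

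Since $Pf(T_-)+Pf(T_+)=2b\rho B$, a walk alternating between $T_-$ and $T_+$ has $\hat\theta_t(1)\to b\rho B$. The probability of alternating decays with exponent $-\ln b-\frac12\ln(1-\rho)$. Therefore

$$C(a,1)\ge\frac{b\rho B}{-\ln b-\frac12\ln(1-\rho)}=2L-2\ln L-O(1).\qquad\square$$

### D. A Single Edge

*Proof of Theorem 1(b):* Fix an edge $xy$, and let $f$ indicate the $2(d-1)$ other neighbors of $x$ and $y$. These form an independent set, so $0\le\hat\theta_t(0)\le\frac12+\frac1{2t}$. Since $\theta=2(d-1)/n<\frac12(1-1/d)$ and $d\ge3$, we can choose $\epsilon$ with

$$\max\{\theta,\tfrac12-\theta\}<\epsilon<1-1/d-\theta.$$

For large $t$, the original estimator never errs by more than $\epsilon$.

With probability at least $(q/d)^t/n$, however, the walk alternates between $x$ and $y$ and all $Y_k$ equal one. Then $\hat\theta_t(q)=1-1/d>\theta+\epsilon$. □

## VI. Conclusion

We have shown that the variance guarantee of Rao-Blackwellization does not extend to error exponents, and have found the exact worst-case loss for reversible walks with holding probability at least one half. The examples rely on rare events and do not describe typical performance on real networks. The exact value of $C(a,q)$ for $0<a<1/2$ and $q>0$ remains open.

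## Appendix: Proofs of the Upper Bounds

### A. Reduction to a Spectral Inequality

**Lemma 1:** Let $P$ be $a$-lazy with $a>0$. Then the lower limit defining $J_0(\epsilon)$ is a limit in $(0,\infty]$. Suppose also that $C>0$ satisfies, for every $F$,

$$\Lambda(F)\le0\ \Longrightarrow\ \Lambda\Big(\ln\big[(1-q)e^{F/C}+qe^{PF/C}\big]\Big)\le0.\tag{6}$$

Then $\mathbb P[|\hat\theta_t(q)-\theta|>\epsilon]\le\frac2ae^{-tJ_0(\epsilon)/C}$ for all $t\ge1$.

*Proof:* The denominator of $\hat\theta_t(q)$ is positive. The error event is therefore the union of the events $\{\hat\mu_t(g_\pm,q)>0\}$, where $g_\pm=w\,(\pm(f-\theta)-\epsilon)$. Note that $\pi(g_\pm)<0$.

Fix $g\in\{g_+,g_-\}$. If $\max g\le0$, its event is empty for every $q$, and we put $j(g)=\infty$. Otherwise, put

$$j(g)=-\inf_{\lambda\ge0}\Lambda(\lambda g).$$

This is positive, since the convex function $\lambda\mapsto\Lambda(\lambda g)$ has derivative $\pi(g)<0$ at zero. For the same reason, the infimum may be taken over all real $\lambda$. By (1), (3) and Markov's inequality,

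$$\mathbb P[\hat\mu_t(g,0)>0]\le a^{-1}e^{-tj(g)}.$$

For the reverse bound, we use the large deviation principle for finite irreducible chains [11, Theorem 3.1.2]. For open sets $U$, it gives

$$\liminf_{t\to\infty}\tfrac1t\ln\mathbb P[\hat\mu_t(g,0)\in U]\ge-\inf_{z\in U}\Lambda^*(z),\qquad\Lambda^*(z)=\sup_{\lambda\in\mathbb R}\{\lambda z-\Lambda(\lambda g)\}.$$

By (3), the convex function $\Lambda^*$ is at most $L$ on $[\min g,\max g]$. Zero lies in the interior of this interval, so $\Lambda^*$ is continuous there, and $\Lambda^*(0)=j(g)$. Taking $U=(0,\infty)$ shows that the decay rate is exactly $j(g)$. Hence $J_0(\epsilon)=\min\{j(g_+),j(g_-)\}$, as a limit.

Now let $\lambda\ge0$ and $e^G=(1-q)e^{\lambda g/C}+qe^{\lambda Pg/C}$. Applying (6) to $F=\lambda g-\Lambda(\lambda g)$ gives $\Lambda(G)\le\Lambda(\lambda g)/C$. Use Markov's inequality, average over the $Y_k$, and apply (1) and (3):

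$$\mathbb P[\hat\mu_t(g,q)>0]\le\mathbb E\exp\sum_{k=1}^tG(X_k)\le a^{-1}e^{t\Lambda(\lambda g)/C}.$$

Optimize over $\lambda$ and add the bounds for $g_+$ and $g_-$. □

### B. A Scalar Inequality

Write $x^\pm=\max\{\pm x,0\}$.

**Lemma 2:** Let $1/2\le a<1$ and $\beta=a/b\ge1$. For $x\le L$, put

$$r(x)=\frac{e^{-x}-a}{b},\qquad\varphi(x)=L-\sqrt{L(L-x^+)}-x^-.$$

Then

$$e^{2\varphi(x)}r(x)\le\min\Big\{1-\beta x-x^-,\ \frac1{4ab}\Big\}.$$

*Proof:* First let $x=-u\le0$, so that $\varphi=-u$. The first bound follows from

$$r=(2e^u-1)+(\beta-1)(e^u-1)\le e^{2u}\big(1+(\beta-1)u\big).$$

For the second, $e^{2\varphi}r=(e^{-u}-ae^{-2u})/b\le1/(4ab)$.

For $0\le x\le L$, the first bound implies the second, since $4ab\le1$. Put $s=L-x$ and $\alpha=e^L-1-L$. As $L\le\ln2$, we have $0<\alpha\le L$. Also $r=\beta(e^s-1)$ and $1-\beta x=\beta(\alpha+s)$. The case $s=0$ is clear. For $0<s\le L$, we must show that

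$$h(s)=\ln\frac{\alpha+s}{e^s-1}-2L+2\sqrt{Ls}\ \ge0.$$

We have $h(L)=0$ and

$$-h'(s)=\frac1{e^s-1}-\frac1{\alpha+s}-\big(\sqrt{L/s}-1\big).$$

Since $(e^y-1)/y$ is increasing,

$$\frac1{e^s-1}-\frac1{\alpha+s}=\frac{\int_s^L(e^y-1)\,dy}{(e^s-1)(\alpha+s)}\ge\frac{L^2-s^2}{2s(\alpha+s)}\ge\frac{L-s}{2s}\ge\sqrt{L/s}-1.$$

Thus $h'\le0$, and $h(s)\ge h(L)=0$. □

### C. Upper Bound in Theorem 2

Let $\Lambda(F)\le0$, so that $F\le L$ by (3). We prove (6) with $C=1+qL$ in three steps.

*Step 1: For every $\chi\ge0$,*

$$\pi\big(\chi^2\max\{PF,-1\}\big)\le(1+L)\langle\chi,(I-P)\chi\rangle.\tag{7}$$

Write $P=aI+bK$, where $K$ is a transition matrix reversible with respect to $\pi$. Let $(X,X')$ be one stationary step of $K$, which is an exchangeable pair. Unprimed and primed functions are evaluated at $X$ and $X'$, respectively. Put $r=r(F)$, $\varphi=\varphi(F)$, and

$$\sigma=\sqrt{L-F^+}\in[0,\sqrt L],\qquad m=\min\{F^-+(F')^-,\,1+L\}.$$

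We claim that

$$e^{\varphi+\varphi'}+\sigma\sigma'+m\ge1+L.\tag{8}$$

This is clear if $m=1+L$. Otherwise, $e^y\ge1+y$ shows that the left side is at least $1+L+(\sqrt L-\sigma)(\sqrt L-\sigma')$.

Multiply (8) by $\chi\chi'$ and take expectations. Applying (2) to $F$ with test function $\chi e^\varphi$ gives

$$\mathbb E[\chi\chi'e^{\varphi+\varphi'}]\le\mathbb E[\chi^2e^{2\varphi}r].$$

The arithmetic–geometric mean inequality and exchangeability give

$$\mathbb E[(\chi\sigma')(\chi'\sigma)]\le\mathbb E[\chi^2\sigma'^2],\qquad\mathbb E[\chi\chi'm]\le\mathbb E[\chi^2m].$$

Consequently,

$$(1+L)\langle\chi,K\chi\rangle\le\pi(\chi^2c),\qquad c=e^{2\varphi}r+\mathbb E[\sigma'^2+m\mid X].\tag{9}$$

We bound $c$ in two ways. First, $\sigma'^2+m\le L-F'+F^-$, so Lemma 2 gives

$$c\le1+L-\beta F-KF=1+L-PF/b.$$

Second, $\sigma'^2+m\le1+2L$, so Lemma 2 gives

$$c\le1+L+\frac1b\Big(\frac1{4a}+bL\Big)\le1+L+\frac1b.$$

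Thus $c\le1+L-\max\{PF,-1\}/b$. Substituting in (9) and using $I-P=b(I-K)$ proves (7).

*Step 2: The function $W=(L+e^{PF})/(1+L)$ satisfies $\Lambda(\ln W)\le0$.*

We have $(1+L)(1-1/W)=\Phi(PF)$ for the increasing function

$$\Phi(y)=\frac{(1+L)(e^y-1)}{L+e^y}.$$

The derivative of $y-\Phi(y)$ is $(e^y-1)(e^y-L^2)/(L+e^y)^2$. As $L<1$, the minimum of $y-\Phi(y)$ on $[-1,\infty)$ is attained at $-1$ or at $0$. The value at $0$ is zero. The value at $-1$ is nonnegative exactly when $L\le e-2$, and this holds because $\ln2<e-2$.

Together with the monotonicity of $\Phi$, this shows that $\Phi(y)\le\max\{y,-1\}$ for all $y$. By (7),

$$\pi\big(\chi^2(1-1/W)\big)\le\langle\chi,(I-P)\chi\rangle\quad\text{for all }\chi\ge0.$$

This is the criterion (2) for $\ln W$.

*Step 3: Mixing the two kinds of samples.*

Since $a\ge1/2$, the operator $P$ is positive semidefinite. For a positive function $V$, the number $e^{\Lambda(\ln V)}$ is therefore the largest eigenvalue of $P^{1/2}\mathrm{diag}(V)P^{1/2}$. It is nondecreasing and convex in $V$.

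With $C=1+qL\ge1$, we have $e^{y/C}\le1+(e^y-1)/C$ for all $y$. Hence

$$(1-q)e^{F/C}+qe^{PF/C}\le\frac{1-q}{C}\,e^F+\frac{q(1+L)}{C}\,W.$$

The coefficients on the right sum to one, and both $\Lambda(F)$ and $\Lambda(\ln W)$ are at most zero. This proves (6), and Lemma 1 gives (4). □

### D. Upper Bound in Theorem 3

Let $C=2L+3>4$, and let $\Lambda(F)\le0$. We show that $\Lambda(PF/C)\le0$, which is (6) for $q=1$.

Here $(X,X')$ is one stationary step of $P$. For $\chi\ge0$, put

$$H=\max\{F,-L-3\},\qquad\xi=\chi e^{H/(2C)},\qquad z=-\tfrac12(H+H')\in[-L,L+3].$$

From $e^{-y}\ge1-y$ and $F'\le H'$,

$$C\,\pi(\chi^2e^{-PF/C})=C\,\pi\big(\xi^2e^{-(H+PF)/C}\big)\ge\mathbb E[\xi^2]+\mathbb E[\xi^2(C-1+2z)].$$

For the first term, apply (2) to $F$ with test function $\xi e^{F/2}$. In the second, the weight $C-1+2z$ is positive and symmetric, so replacing $\xi^2$ by $\xi\xi'$ cannot increase the expectation. Thus

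$$C\,\pi(\chi^2e^{-PF/C})\ge\mathbb E\Big[\chi\chi'e^{-z/C}\big(e^{(F+F')/2}+C-1+2z\big)\Big].\tag{10}$$

By (2), it suffices to show that the expression in round brackets on the right of (10) is at least $Ce^{z/C}$. Since $|z|\le C$, we have $Ce^{z/C}\le C+z+3z^2/(4C)$. It therefore remains to check that

$$e^{(F+F')/2}-1+z\ge\frac{3z^2}{4C}.$$

If $z<3/2$, neither $F$ nor $F'$ has been truncated. The left side is then

$$e^{-z}-1+z\ge\frac{z^2}2-\frac{z^3}6\ge\frac{z^2}4\ge\frac{3z^2}{4C}.$$

If $3/2\le z\le C$, drop the exponential. The concave function $z-1-3z^2/(4C)$ is positive at both $z=3/2$ and $z=C$, because $C>4$. This proves (6), and Lemma 1 applies. □

### E. Proof of Corollary 1

Let $C$ be the stated constant. For any $F$, applying (6) with $q=1$ to $F-\Lambda(F)$ gives $C\Lambda(PF/C)\le\Lambda(F)$. Hence

$$(\mu P)(F)-\Lambda(F)\le C\big[\mu(PF/C)-\Lambda(PF/C)\big]\le C\,I(\mu).$$

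Taking the supremum over $F$ proves the inequality.

Conversely, suppose that it holds for all $a$-lazy chains with a constant $C'$. The dual formula $\Lambda(G)=\sup_\mu\{\mu(G)-I(\mu)\}$ gives $C'\Lambda(PF/C')\le\Lambda(F)$. Lemma 1 then yields $C(a,1)\le C'$, so sharpness follows from Theorem 2. □
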